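\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tod}{\stackrel{D}{\longrightarrow}}
\newcommand{\topr}{\stackrel{P}{\longrightarrow}}

\title{A Short Proof of Asymptotic Normality for Two-Sample Regression Discrepancy in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive two-sample tests of Peng, Huang, Tan and Zhu rest on a central limit theorem for the estimated squared $L_2$-distance between two sparse generalized linear models. We give a short, self-contained proof that uses one Taylor inequality and one Chernoff bound. As in their work, the covariates are sub-Gaussian, the estimators are asymptotically linear with the usual sparse rates, and the sample proportions converge faster than $n^{-1/2}$. Their sub-Weibull envelope condition is relaxed to eight moments, and their growth condition to $s\log p=o(\sqrt n)$. We make three tacit requirements explicit: the envelope applies between the estimate and its target, the variance stays away from zero, and a Lindeberg condition holds. Examples show that the statement is false if any one of them is dropped. Given a consistent variance estimator, the limits of the adaptive tests follow in a few lines.
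\end{abstract}

\section{Introduction}
When two regression models are fitted to independent samples, one often wants to know whether the distance between them exceeds a given tolerance. A test of this hypothesis is calibrated by the limiting law of the estimated distance. In fixed dimension the law comes from the delta method; see Theorem 3.1 of \citet{dette2018}. For high-dimensional linear models, \citet{liu2025} tests a related hypothesis on the norm of a coefficient vector by a different method.

\citet{peng2026} consider sparse, possibly misspecified, generalized linear models. Their central result, Theorem 1, states that the plug-in estimator $\hat d$ of the squared $L_2$-distance is asymptotically normal. All of their later theorems build on it. The difficulty is that the same observations are used both to fit the models and to average the squared difference, while the dimension $p$ may be far larger than the sample size $n$. They assume a sub-Weibull envelope of order $\tau_0$ for the links and their derivatives, together with
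\begin{equation}\label{old-rate}
s^2(\log p)^{2\vee(4/3+2/\tau_0)}=o(n),
\end{equation}
where $s$ is the sparsity. Their proofs are in a supplement that we have not seen, so we cannot compare the arguments line by line. We know of no other proof of the theorem.

Two observations make a short proof possible. First, the entire Taylor remainder is dominated by a quadratic form whose matrix does not involve the estimators. Second, the entries of this matrix and of the gradient all have the shape $WX_jX_{j'}$, where the scalar weight $W$ is shared by all coordinates. A single truncation of $W$ therefore controls all entries at once, and the covariates need no truncation. The argument requires no sub-Weibull concentration theory, no covering or symmetrization, and no Hessian at a random intermediate point. The only substantial result it quotes is the Lindeberg--Feller theorem.

The devices themselves are classical. Truncating before taking exponential moments is familiar from robust estimation \citep{catoni2012,fan2021}. Passing from entrywise bounds to quadratic forms through the $\ell_1$-norm is standard for the Lasso \citep{geer2009}. More general maximal inequalities than our Lemma~\ref{lem} are known for sub-Weibull variables \citep{kc2022} and for heavy-tailed multipliers \citep{han2019,kp2022}. We use none of them.

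This note makes three contributions. First, it gives the short proof, under Conditions~\ref{C1} and~\ref{C2} below; these ask for only eight moments of the envelope, and $s\log p=o(\sqrt n)$ replaces \eqref{old-rate}. Second, it identifies three requirements that the original statement leaves tacit, and shows that none can be omitted. In particular, given the other assumptions, the Lindeberg condition is both necessary and sufficient. Third, assuming a consistent variance estimator, it derives the limits of the two adaptive tests by one comparison argument.

Section 2 sets up the problem. Section 3 states the main theorem and applies it to similarity testing. Section 4 treats the joint test, and Section 5 concludes. The proofs are in the supplementary material at the end; Section S1 contains the whole proof of the main theorem.

\medskip
\noindent{\bf Notation.} We write $\|v\|_q$ for the $\ell_q$-norm, $\I(\cdot)$ for an indicator, $a\vee b$ for a maximum, and $a_+=a\vee0$. Dots denote derivatives. The letter $C$ denotes constants that do not depend on $n$. The dimension, the parameters and the distributions may all vary with $n$.

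\section{Problem Setup and Definitions}
For $l=0,1$, let $(X_i^{(l)},Y_i^{(l)})\in\mathbb R^p\times\mathbb R$, $i\le n_l$, be i.i.d., with the two samples independent. Put $n=n_0+n_1$, and suppose that $n_0/n\to\zeta\in(0,1)$. Write $\zeta_0=\zeta$ and $\zeta_1=1-\zeta$. For $k=0,1$, let $P_k$ denote expectation in population $k$, and let $\hat P_k$ denote the average over sample $k$.

The working mean function in population $l$ is $g_l(x^\top\theta)$, $\theta\in\Theta_l$, with $g_l$ known. Let $\hat\theta^{(l)}$ be an estimator computed from sample $l$, and let $\tilde\theta^{(l)}$ be its nonrandom target. In \citet{peng2026} these are a penalized $M$-estimator and the pseudo-true parameter. Let $\tilde s^{(l)}$ be the number of nonzero entries of $\tilde\theta^{(l)}$, and set
\begin{gather*}
s=\tilde s^{(0)}\vee\tilde s^{(1)},\qquad u_l=\hat\theta^{(l)}-\tilde\theta^{(l)},\\
\psi(x)=g_0(x^\top\tilde\theta^{(0)})-g_1(x^\top\tilde\theta^{(1)}),\qquad
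\hat\psi(x)=g_0(x^\top\hat\theta^{(0)})-g_1(x^\top\hat\theta^{(1)}).
\end{gather*}
The discrepancy and its estimator are
\[
d=\sum_{k=0}^1\zeta_kP_k\psi^2,\qquad \hat d=\sum_{k=0}^1\frac{n_k}{n}\hat P_k\hat\psi^2 .
\]
For a tolerance $\Delta>0$, the similarity hypothesis is $H_0^{(\Delta)}:0<d\le\Delta$. The joint hypothesis $H_0$ requires in addition that both working models be correctly specified.

\section{Similarity Testing}
\subsection{Asymptotic normality of the estimated discrepancy}
We use two conditions, each imposed for $l=0,1$.

\begin{condition}\label{C1}
{\rm(i)} $\|u_l\|_2=O_p(\sqrt{\tilde s^{(l)}\log p/n_l})$ and $\|u_l\|_1=O_p(\tilde s^{(l)}\sqrt{\log p/n_l})$.
{\rm(ii)} For some vector function $L_l$ of one observation with $P_lL_l=0$, we have $\|u_l-\hat P_lL_l\|_2=o_p(n_l^{-1/2})$.
\end{condition}

\begin{condition}\label{C2}
{\rm(i)} There is a constant $K$ such that $P_l\exp\{(\alpha^\top X)^2/K^2\}\le2$ for all unit vectors $\alpha$.
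{\rm(ii)} The link $g_l$ is twice differentiable. There is a nonrandom function $B$ with $P_0B^8\vee P_1B^8\le C$ such that, with probability tending to one,
\[
|g_l(x^\top\theta)|\vee|\dot g_l(x^\top\theta)|\vee|\ddot g_l(x^\top\theta)|\le B(x)
\]
for all $x$ in the support of either covariate distribution and all $\theta$ on the segment from $\tilde\theta^{(l)}$ to $\hat\theta^{(l)}$.
\end{condition}

Define $w_l(x)=\psi(x)\dot g_l(x^\top\tilde\theta^{(l)})$ and
\begin{gather*}
M_{kl}=P_k(w_lX),\qquad G_l=\zeta_0M_{0l}+\zeta_1M_{1l},\\
\phi_k=\psi^2-P_k\psi^2+2(-1)^k\zeta_k^{-1}G_k^\top L_k,\qquad
\sigma_d^2=\sum_{k=0}^1\zeta_kP_k\phi_k^2 .
\end{gather*}
Since $G_0/\zeta_0=M_{00}+(\zeta^{-1}-1)M_{10}$ and $G_1/\zeta_1=M_{01}/(\zeta^{-1}-1)+M_{11}$, this $\sigma_d^2$ is exactly the variance in Theorem 1 of \citet{peng2026}.

\begin{theorem}\label{th1}
Let Conditions \ref{C1} and \ref{C2} hold, with $\sqrt n(n_0/n-\zeta)\to0$ and $s\log p=o(\sqrt n)$. Then
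\begin{equation}\label{linear}
\hat d-d=\sum_{k=0}^1\zeta_k\hat P_k\phi_k+o_p(n^{-1/2}).
\end{equation}
Suppose also that $\sigma_d<\infty$ and $\liminf\sigma_d>0$. Then
\[
\sqrt n(\hat d-d)/\sigma_d\tod\mathcal N(0,1)
\]
if and only if
\begin{equation}\label{lind}
\sigma_d^{-2}\sum_{k=0}^1P_k\{\phi_k^2\,\I(|\phi_k|>\eta\sqrt n\,\sigma_d)\}\to0\quad\text{for every }\eta>0 .
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]\label{rem1}
Condition~\ref{C1} is Condition 1 of \citet{peng2026}, with its vector remainder measured in the Euclidean norm. Condition~\ref{C2}(i) is their sub-Gaussian assumption. Their sub-Weibull bound on $B$ implies $P_kB^8\le C$. Their growth condition \eqref{old-rate} implies $s\log p=o(\sqrt n)$, and is more restrictive when $\tau_0<3$ and $p\to\infty$. We do not need their Condition 3, their tail assumption on the errors, or compact support.

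Three points are explicit here and tacit there.

(a) They treat $\sigma_d$ as a positive constant. When the distributions vary with $n$, we require $\liminf\sigma_d>0$.

(b) They state the envelope bound on $\Theta_l$, while we use it on a segment. Their form implies ours if $\Theta_l$ is convex or merely connected, since $\{x^\top\theta:\theta\in\Theta_l\}$ is then an interval. It also does so if $\Theta_l$ contains a ball of fixed radius about $\tilde\theta^{(l)}$.

(c) They do not state \eqref{lind}. Given (a), it holds automatically if the laws of the $\phi_k$ do not vary with $n$. More generally it holds if the $(G_k^\top L_k)^2$ are uniformly integrable, because $P_k\psi^8\le C$. This covers the oracle score $L_{l,S}=I_l^{-1}X_S\dot g_l\epsilon$ of their Section 6, provided $I_l^{-1}$ has bounded operator norm and $\epsilon$ is uniformly sub-Gaussian. Indeed, $\|G_l\|_2\le C$ by \eqref{pop} below, so H\"older's inequality bounds the fourth moment of $G_l^\top L_l$.

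Section S3 shows that the original statement is false if any one of (a)--(c) is dropped. With these points understood, Theorem~\ref{th1} contains it.
\end{remark}

\subsection{The adaptive boundary-proxy test}
Split each sample into two equal halves, discarding one observation if necessary. Let $\hat d_1$ and $\hat d_2$ be the estimators based on the first and the second halves. Given an estimator $\hat\sigma_d$ and a positive sequence $a_n$, \citet{peng2026} define
\begin{gather*}
\hat T^{\rm LFC}=\frac{\sqrt n(\hat d-\Delta)}{\hat\sigma_d},\qquad
\hat T_c=\frac{\sqrt n(\hat d_1-\hat d_2)}{2\hat\sigma_d},\\
\hat T^{\rm ada}=\hat T_c\,\I(\hat T^{\rm LFC}\le-a_n)+\hat T^{\rm LFC}\,\I(\hat T^{\rm LFC}>-a_n).
\end{gather*}
The next result is their Theorem 2. We list among its hypotheses those of Theorem~\ref{th1} and the consistency of $\hat\sigma_d$, on which their derivation also relies.

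\begin{theorem}\label{th2}
Let the assumptions of Theorem~\ref{th1}, including \eqref{lind}, hold for the full-sample and half-sample fits with the same $L_l$. Suppose that $\sigma_d\to\sigma\in(0,\infty)$, $\hat\sigma_d\topr\sigma$, $a_n\to\infty$ and $a_n/\sqrt n\to0$.

{\rm(i)} If $d\in(0,\Delta]$ is fixed, then $\hat T^{\rm ada}\tod\mathcal N(0,1)$.

{\rm(ii)} If $d=\Delta+c/\sqrt n$ with $c>0$, then $\hat T^{\rm ada}\tod\mathcal N(c/\sigma,1)$.

{\rm(iii)} If $\sqrt n(d-\Delta)\to\infty$, in particular if $d>\Delta$ is fixed, then $\hat T^{\rm ada}/\{\sqrt n(d-\Delta)\}\topr1/\sigma$.
\end{theorem}

\section{Joint Test for Similarity and Model Misspecification}
Let $\hat T_l^{\rm mod}$ be a specification statistic for population $l$, and let $b_{n_l}\to\infty$. The joint statistic of \citet{peng2026} is
\[
\hat T^{\rm adam}=\hat T^{\rm ada}+R_0+R_1,\qquad R_l=|\hat T_l^{\rm mod}|\,\I(|\hat T_l^{\rm mod}|>b_{n_l}).
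\]
The terms $R_l$ behave like the power enhancement components of \citet{fan2015}. Call gate $l$ \emph{closed} if $\PP(|\hat T_l^{\rm mod}|\le b_{n_l})\to1$, and in that case put $\kappa_l=0$. Call it \emph{open at rate} $\kappa_l>0$ if $|\hat T_l^{\rm mod}|/\kappa_l\topr1$ and $\limsup b_{n_l}/\kappa_l<1$.

\begin{theorem}\label{th3}
Let the assumptions of Theorem~\ref{th2} hold.

{\rm(i)} If both gates are closed, then $\PP(\hat T^{\rm adam}=\hat T^{\rm ada})\to1$. In particular, under $H_0$ with $d$ fixed and $\hat T_l^{\rm mod}=O_p(1)$ for $l=0,1$, we have $\hat T^{\rm adam}\tod\mathcal N(0,1)$. Hence $\PP(\hat T^{\rm adam}>z_{1-\alpha})\to\alpha$, where $z_{1-\alpha}$ is the standard normal quantile.

{\rm(ii)} Suppose that each gate is either closed or open, and that $d$ is fixed or $d\ge\Delta$ for all $n$. If $\kappa=\kappa_0+\kappa_1+\sqrt n(d-\Delta)_+/\sigma\to\infty$, then $\hat T^{\rm adam}/\kappa\topr1$.
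\end{theorem}

Part (i) contains Theorem 3 of \citet{peng2026}, who assume that $\hat T_l^{\rm mod}$ has a limiting law under correct specification. The two parts together give the cases of their Theorem 4 whenever their Condition 4 determines the state of the gates. In their notation, an open gate has $\kappa_l=r_{n_l}|\mu_1^{(l)}|$ or $\kappa_l=r_{n_l}\delta_{n_l}^4|\mu_\Delta^{(l)}|$. Their Condition 4 does not describe every bounded sequence $r_{n_l}\delta_{n_l}^4$, and for those it omits we have to assume that the gate is closed.

\section{Discussion}
The dimension enters the proof only through one entrywise bound, which leaves a linearization error of order $s\log p/n$. The tail index of the envelope does not affect this order. As in the original theorem, asymptotic linearity of the estimators is an assumption, and it must be checked for the estimator in use. The test results also presuppose a consistent variance estimator, and their null limits are pointwise in $d$.

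\section*{Supplementary Material}
\subsection*{S1\quad Proof of Theorem \ref{th1}}

\begin{lemma}\label{lem}
Let $(W,X)\in\mathbb R\times\mathbb R^p$, with $p\ge2$, satisfy $\E W^4\le C$ and $\max_j\E\exp(X_j^2/K^2)\le2$. Put $X_0=1$, and let $\hat P$ denote the average over $m$ independent copies of $(W,X)$. If $\log p=o(\sqrt m)$, then
\[
\max_{0\le j,j'\le p}\big|\hat P(WX_jX_{j'})-\E(WX_jX_{j'})\big|=O_p\big(\sqrt{\log p/m}\big).
\]
\end{lemma}

\begin{proof}
Put $t=\sqrt{\log p/m}$ and $W'=W\I(t|W|\le1)$. The probability that $W'\ne W$ for some copy is at most $mt^4\E W^4\to0$.

We may take $K\ge2$. Let $V$ be any of the variables $\pm X_jX_{j'}/(4K^2)$. Since $4|V|\le(X_j^2+X_{j'}^2)/(2K^2)$, the Cauchy--Schwarz inequality gives $\E e^{4|V|}\le2$. Moreover, pointwise,
\[
e^{tW'V}\le1+tWV+t^2W^2e^{2|V|}.
\]
If $t|W|\le1$, this follows from $e^z\le1+z+z^2e^{|z|}/2$ and $V^2/2\le e^{|V|}$. If $t|W|>1$, the left side equals $1$ and $t|WV|\le t^2W^2e^{2|V|}$.

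Taking expectations gives $\E e^{tW'V}\le\exp\{t\E(WV)+At^2\}$ with $A=(2C)^{1/2}$. By independence and Markov's inequality,
\[
\PP\{\hat P(W'V)-\E(WV)>(A+a)t\}\le e^{-amt^2}=p^{-a}.
\]
There are at most $2(p+1)^2\le p^5$ choices of $V$. For $a\ge5$, the union of these events therefore has probability at most $2^{5-a}$, which is small for large $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
We work on the event in Condition~\ref{C2}(ii). There $|\psi|\vee|\hat\psi|\le2B$ and $|w_l|\le2B^2$. By Condition~\ref{C2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{pop}
P_k\{B^2(v^\top X)^2\}\le C\|v\|_2^2\quad\text{for all }v\in\mathbb R^p,\qquad \|M_{kl}\|_2\le C.
\end{equation}

\emph{Step 1: Taylor's inequality.} Put $h_l=x^\top u_l$ and $D_l=g_l(x^\top\hat\theta^{(l)})-g_l(x^\top\tilde\theta^{(l)})$. Then
\[
|D_l|\le B|h_l|,\qquad |D_l-\dot g_l(x^\top\tilde\theta^{(l)})h_l|\le Bh_l^2/2 .
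\]
Since $\hat\psi^2-\psi^2=2\psi(D_0-D_1)+(D_0-D_1)^2$, it follows that
\begin{equation}\label{taylor}
|\hat\psi^2-\psi^2-2(w_0h_0-w_1h_1)|\le4B^2(h_0^2+h_1^2).
\end{equation}

\emph{Step 2: averaging.} We claim that, for $k=0,1$,
\begin{equation}\label{avg}
\hat P_k\hat\psi^2=\hat P_k\psi^2+2(M_{k0}^\top u_0-M_{k1}^\top u_1)+O_p(s\log p/n).
\end{equation}
Along indices with $s=0$ or $p=1$, Condition~\ref{C1}(i) forces $u_0=u_1=0$ with probability tending to one, and the claim is trivial. Otherwise $\log p=o(\sqrt n)$, and $t=\sqrt{\log p/n}$ satisfies $st\to0$. Apply Lemma~\ref{lem} to sample $k$, once with $W=w_l$ and $j'=0$, and once with $W=B^2$. With \eqref{pop} and Condition~\ref{C1}(i), this gives
\begin{align*}
|\hat P_k(w_lh_l)-M_{kl}^\top u_l|&\le O_p(t)\|u_l\|_1=O_p(st^2),\\
\hat P_k(B^2h_l^2)=u_l^\top\hat P_k(B^2XX^\top)u_l&\le C\|u_l\|_2^2+O_p(t)\|u_l\|_1^2=O_p(st^2).
\end{align*}
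The entrywise bounds do not involve $u_l$, so its dependence on the data is irrelevant. Averaging \eqref{taylor} now proves \eqref{avg}.

\emph{Step 3: conclusion.} We have $\hat P_k\hat\psi^2\le4\hat P_kB^2=O_p(1)$. Replacing $n_k/n$ by $\zeta_k$ therefore changes $\hat d$ by $o_p(n^{-1/2})$. Since $s\log p/n=o(n^{-1/2})$, \eqref{avg} yields
\[
\hat d-d=\sum_{k=0}^1\zeta_k(\hat P_k-P_k)\psi^2+2(G_0^\top u_0-G_1^\top u_1)+o_p(n^{-1/2}).
\]
By \eqref{pop} and Condition~\ref{C1}(ii), $G_l^\top u_l=\hat P_l(G_l^\top L_l)+o_p(n^{-1/2})$. This proves \eqref{linear}.

As $\liminf\sigma_d>0$, the statistic $\sqrt n(\hat d-d)/\sigma_d$ differs by $o_p(1)$ from $\sqrt n\sum_k\zeta_k\hat P_k\phi_k/\sigma_d$. The latter is a sum of $n$ independent centered terms. Each term has variance $O(1/n)$, and the total variance is $\sigma_d^{-2}\sum_k\zeta_k^2(n/n_k)P_k\phi_k^2\to1$. The Lindeberg--Feller theorem \citep[Theorem 5.12]{kallenberg2002} says that a sum of independent centered terms $\xi_{ni}$, with total variance tending to $1$ and largest variance tending to $0$, converges in law to $\mathcal N(0,1)$ if and only if $\sum_i\E\{\xi_{ni}^2\I(|\xi_{ni}|>\eta)\}\to0$ for every $\eta>0$. Because $n_k/n\to\zeta_k$, this criterion is \eqref{lind}.
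\end{proof}

\subsection*{S2\quad Proofs of Theorems \ref{th2} and \ref{th3}}
\begin{proof}[Proof of Theorem \ref{th2}]
The estimators $\hat d_1$ and $\hat d_2$ are independent, and Theorem~\ref{th1} applies to each. Hence $\hat T_c\tod\mathcal N(0,1)$. Also
\[
\hat T^{\rm LFC}=Z_n+\sqrt n(d-\Delta)/\hat\sigma_d,\qquad Z_n=\sqrt n(\hat d-d)/\hat\sigma_d\tod\mathcal N(0,1).
\]
If $d\ge\Delta$, then $\PP(\hat T^{\rm ada}\ne\hat T^{\rm LFC})\le\PP(Z_n\le-a_n)\to0$. The display then gives (ii), (iii) and the case $d=\Delta$ of (i). If $d<\Delta$ is fixed, then $(\hat T^{\rm LFC}+a_n)/\sqrt n\topr(d-\Delta)/\sigma<0$. Thus $\PP(\hat T^{\rm ada}=\hat T_c)\to1$, which completes (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
With probability tending to one, $R_l=0$ for a closed gate and $R_l=|\hat T_l^{\rm mod}|$ for an open gate. A gate with $\hat T_l^{\rm mod}=O_p(1)$ is closed, so (i) follows from Theorem~\ref{th2}. For (ii), the preceding proof gives $\hat T^{\rm ada}=\sqrt n(d-\Delta)_+/\hat\sigma_d+O_p(1)$. Adding $R_0+R_1$, we obtain $\hat T^{\rm adam}=\kappa\{1+o_p(1)\}+O_p(1)$.
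\end{proof}

\subsection*{S3\quad Examples for Remark \ref{rem1}}
These examples are not used in the proofs. Take $n_0=n_1=n/2$ and $p=n$. In both populations let $X$ be uniform on $\{-1,1\}^p$, and let $\epsilon\sim\mathcal N(0,1)$ be independent of $X$. With $e_1$ the first coordinate vector, set
\[
Y^{(0)}=2X_1+\epsilon,\qquad Y^{(1)}=X_1+\epsilon,\qquad g_l(z)=z,\qquad \Theta_l=\{ze_1:|z|\le3\},
\]
and fit by least squares. The hypotheses of Theorem 1 of \citet{peng2026} hold with $s=1$, $B=3$ and $L_l=e_1X_1\epsilon$. Here $d=1$ and $G_l=e_1$. With probability tending to one,
\[
\hat d=\{1+\hat P_0(X_1\epsilon)-\hat P_1(X_1\epsilon)\}^2,
\]
so $\sqrt n(\hat d-d)\tod\mathcal N(0,16)$, in agreement with $\sigma_d^2=16$. Each variant below still satisfies the printed hypotheses of that theorem. Each violates exactly one of (a)--(c), and in each the conclusion fails.

(a) \emph{Vanishing variance.} Replace $\epsilon$ by $\epsilon/n$, and add the penalty $\lambda\|\theta\|_2^2$ with $\lambda=n^{-3/4}$. Condition~\ref{C1} holds with $L_l=e_1X_1\epsilon/n$, so $\sigma_d=4/n$. However, $\hat d=(1+\lambda)^{-2}+O_p(n^{-3/2})$. Hence $\sqrt n(\hat d-d)/\sigma_d\to-\infty$ in probability.

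(b) \emph{No envelope on the segment.} Take $\Theta_0=\{(10n+j/n)e_1:j\in\mathbb Z,\ |j|\le3n\}$. Choose one smooth odd function $g_0$ such that, for all these $n$ and $j$, its value at $10n+j/n$ is $j/n$ and its first two derivatives vanish there. This is possible because the points form a locally finite set. The fit changes only by rounding of order $1/n$. Thus Condition~\ref{C1} holds with the same $L_l$, and the limit is still $\mathcal N(0,16)$. But now $G_0=0$ and $\sigma_d^2=8$.

(c) \emph{No Lindeberg condition.} Replace $L_0$ by $L_0+e_1\xi$, where
\[
\xi=2^{(p-1)/2}X_1\,\I(X_2=\dots=X_p=1).
\]
This variable has mean $0$ and variance $1$, and is uncorrelated with $X_1\epsilon$. It vanishes on the whole sample with probability tending to one, so Condition~\ref{C1} still holds. The estimator $\hat d$ is unchanged, but now $\sigma_d^2=24$.

\end{document}
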